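\documentclass[final,5p,times,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\biboptions{round,semicolon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\T}{\mathsf{T}}

\begin{document}

\begin{frontmatter}

\title{Elementwise Nonnegativity of Lyapunov Solutions for Real Hurwitz
Companion Matrices by Completing the Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a theorem of Wang, Colaneri and Chen,
conjectured by Fortuna: if $A$ is a real Hurwitz matrix in controller
companion form and $Q\succeq0$ is real symmetric, then the solution of
$XA+A^{\T}X=-Q$ has nonnegative entries, and it has positive entries
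when $Q\succ0$. For $Q\succ0$, the Schur complement of the last diagonal
entry of $X$ solves an equation of the same kind, one order lower, whose
companion matrix is read off the last column of $X$. The theorem follows
by induction and a limit. The only outside facts needed are Lyapunov's
stability theorem and the positivity of the coefficients of a monic real
Hurwitz polynomial. The same induction shows that $X=UU^{\T}$ with $U$
upper triangular and entrywise nonnegative.
\end{abstract}

\begin{keyword}
Lyapunov equation \sep companion matrix \sep entrywise positivity \sep
Schur complement \sep Cholesky factorization
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

When $A$ is a real Hurwitz matrix, the Lyapunov equation
\begin{equation}
  XA+A^{\T}X=-Q
  \label{eq:lyapunov}
\end{equation}
assigns a positive semidefinite matrix $X$ to each real positive
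semidefinite matrix $Q$. The off-diagonal entries of $X$ can in general
have either sign. If $A$ is in controller companion form, however, none
of them is negative. This paper gives a short explanation of that fact.

The classical literature on \eqref{eq:lyapunov} with a companion state
matrix deals with the structure and the computation of the solution; see
\citet{Lancaster1984}, \citet{Heinig1986} and \citet{Betser1995}. The
sign property was conjectured by Luigi Fortuna and put on record by
\citet{Ferrante2026a}, who established it when all eigenvalues of $A$ are
real. His argument expands the forcing in eigenvectors and appeals to a
separate positivity theorem for Cauchy-like matrices
\citep{Ferrante2026b}.

\citet{Wang2026} settled the general case, and theirs is the only earlier
complete proof known to us. They first represent each entry of $X$
through an adjoint Lyapunov equation. They then make $-A$ accretive by
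means of the square root of a controllability Gramian, and identify
Horner polynomials of the transformed matrix with the coefficients of an
adjugate. Finally, they prove a positivity property of products of these
coefficients by induction on the dimension, using the Cauchy--Binet
formula and a determinant identity in two variables.

Our purpose is to show that all these constructions can be dropped,
because the induction can be run on \eqref{eq:lyapunov} itself. Take
$Q\succ0$ and complete the square in the last variable of $x^{\T}Xx$:
\[
  x^{\T}Xx=d\,(x_n+b^{\T}y)^2+y^{\T}Yy,
  \qquad y=(x_1,\ldots,x_{n-1})^{\T}.
\]
One congruence shows that $Y$ is a strict Lyapunov matrix for the
companion matrix with last row $-b^{\T}$. That matrix is therefore
Hurwitz, so $b$ has positive entries. By induction $Y$ has positive
entries, and hence so does $X$. A limit covers $Q\succeq0$.

Two ingredients come from earlier work. From \citet{Wang2026} we keep the
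plan of splitting off a rank-one term, whose signs are fixed by the zeros
of a real polynomial, and recurring in one dimension less;
Remark~\ref{rem:comparison} describes the connection. The congruence is a
familiar device of sliding-mode control. A companion system that slides
on a hyperplane obeys a companion system of lower order
\citep{Utkin1977}, and a strict Lyapunov matrix $X$ supplies a
hyperplane, here $(Xx)_n=0$, on which the sliding motion is stable
\citep{Su1996}. Our contribution is the observation that repeating this
reduction proves Fortuna's conjecture. No result of these papers is
assumed in the proofs.

Section~\ref{sec:problem} formulates the theorem and a factorization that
accompanies it. Section~\ref{sec:reduction} carries out the reduction of
order, and Section~\ref{sec:proof} completes the proofs.

\paragraph{Notation}
All matrices are real. We write $M_{k\ell}$ for the entries of $M$,
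$M^{\T}$ for its transpose, and $v^*$ for the conjugate transpose of a
complex vector. The relations $M\succ0$, $M\succeq0$ and $M\prec0$ mean
that $M$ is symmetric and, respectively, positive definite, positive
semidefinite and negative definite. A matrix or polynomial is Hurwitz if
all its eigenvalues or zeros have negative real part.

\section{The companion Lyapunov problem and main result}
\label{sec:problem}

The (controller) companion matrix of a real polynomial
\[
  a(s)=s^n+a_ns^{n-1}+\cdots+a_2s+a_1
\]
is
\begin{equation}
  A=
  \begin{bmatrix}
    0&1&&0\\
     &\ddots&\ddots&\\
    0&&0&1\\
    -a_1&-a_2&\cdots&-a_n
  \end{bmatrix},
  \label{eq:companion}
\end{equation}
with $A=[-a_1]$ if $n=1$. Its characteristic polynomial is $a$.

For every Hurwitz matrix $A$, equation \eqref{eq:lyapunov} has exactly
one solution \citep{Kailath1980}, namely
\begin{equation}
  X=\int_0^\infty e^{A^{\T}t}Qe^{At}\,dt.
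  \label{eq:integral}
\end{equation}
In particular, $X$ is linear in $Q$, and $Q\succ0$ implies $X\succ0$.

The following statement combines Theorem~2.1 and Corollary~2.2 of
\citet{Wang2026}.

\begin{theorem}
  \label{thm:main}
  Let $A$ be a real Hurwitz matrix of the form \eqref{eq:companion}, let
  $Q\succeq0$, and let $X$ solve \eqref{eq:lyapunov}. Then
  \[
    X_{k\ell}\geq0,\qquad 1\leq k,\ell\leq n.
  \]
  If $Q\succ0$, all these inequalities are strict.
\end{theorem}

The eigenvalues of $A$ may be nonreal or repeated, and $Q$ may have any
rank. Our proof also produces a factorization in which the signs are
visible.

\begin{corollary}
  \label{cor:factor}
  In the setting of Theorem~\ref{thm:main}, $X=UU^{\T}$ for an upper
  triangular matrix $U$ with nonnegative entries. If $Q\succ0$, one can
  take $U_{k\ell}>0$ for all $k\leq\ell$.
\end{corollary}

Thus $X$ is completely positive, that is, a sum of matrices $uu^{\T}$
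with entrywise nonnegative vectors $u$.

\section{Schur complements: a reduction of order}
\label{sec:reduction}

The first lemma joins two textbook facts. Its proof is included for
completeness.

\begin{lemma}
  \label{lem:classical}
  Let $B$ be a real square matrix with $YB+B^{\T}Y\prec0$ for some
  $Y\succ0$. Then $B$ is Hurwitz, and all coefficients of $\det(sI-B)$
  are positive.
\end{lemma}

\begin{proof}
If $Bv=\lambda v$ with $v\neq0$, then
\[
  2\operatorname{Re}(\lambda)\,v^*Yv=v^*(YB+B^{\T}Y)v<0,
\]
so $\operatorname{Re}\lambda<0$. The real polynomial $\det(sI-B)$ is
therefore a product of factors $s+\alpha$ and $s^2+\beta s+\gamma$ with
$\alpha,\beta,\gamma>0$.
\end{proof}

Now let $X\succ0$ have order $n\geq2$. For $1\leq k,\ell\leq n-1$, put
\[
  d:=X_{nn}>0,\qquad b_k:=X_{kn}/d,\qquad
  Y_{k\ell}:=X_{k\ell}-d\,b_kb_\ell .
\]
Then $Y$ is the Schur complement of $X_{nn}$ in $X$, and
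\begin{equation}
  X=\begin{bmatrix}Y&0\\0&0\end{bmatrix}
   +d\begin{bmatrix}b\\1\end{bmatrix}
     \begin{bmatrix}b^{\T}&1\end{bmatrix}.
  \label{eq:split}
\end{equation}

\begin{lemma}
  \label{lem:reduction}
  Let $A$ have the form \eqref{eq:companion} with $n\geq2$, and suppose
  that $X\succ0$ and $XA+A^{\T}X\prec0$. With $Y$ and $b$ as in
  \eqref{eq:split}, let $B$ be the companion matrix of
  \begin{equation}
    s^{n-1}+b_{n-1}s^{n-2}+\cdots+b_1.
    \label{eq:b-polynomial}
  \end{equation}
  Then $Y\succ0$ and $YB+B^{\T}Y\prec0$.
\end{lemma}

\begin{proof}
Let $I$ be the identity of order $n-1$, and set
\[
  V:=\begin{bmatrix}I\\-b^{\T}\end{bmatrix}
  \in\mathbb{R}^{n\times(n-1)}.
\]
The first $n-1$ rows of $A$ form the matrix $[\,0\ \ I\,]$, and deleting
the first row of $V$ leaves $B$. Hence
\begin{equation}
  [\,I\ \ 0\,]AV=[\,0\ \ I\,]V=B.
  \label{eq:shift}
\end{equation}
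Since $[\,b^{\T}\ \ 1\,]V=0$, equation \eqref{eq:split} gives
$V^{\T}X=Y[\,I\ \ 0\,]$. Multiplying this on the right by $V$ and by
$AV$, we get
\[
  V^{\T}XV=Y,\qquad V^{\T}XAV=YB.
\]
As $V$ has full column rank, it follows that $Y\succ0$ and
\[
  YB+B^{\T}Y=V^{\T}(XA+A^{\T}X)V\prec0.
  \qedhere
\]
\end{proof}

\section{Proof of the main results}
\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that $Q\succ0$, so that $X\succ0$ by \eqref{eq:integral}.
We show by induction on $n$ that every entry of $X$ is positive. For
$n=1$ this is just $X\succ0$.

Let $n\geq2$, and split $X$ as in \eqref{eq:split}. By
Lemma~\ref{lem:reduction}, $Y\succ0$ and $YB+B^{\T}Y\prec0$. By
Lemma~\ref{lem:classical}, the companion matrix $B$ is Hurwitz, and the
coefficients $b_1,\ldots,b_{n-1}$ of its characteristic polynomial
\eqref{eq:b-polynomial} are positive. Moreover, $Y$ solves a Lyapunov
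equation of order $n-1$ with state matrix $B$ and positive definite
forcing, so its entries are positive by the induction hypothesis. In
\eqref{eq:split}, the first term is thus entrywise nonnegative and the
second is entrywise positive. This completes the induction.

For $Q\succeq0$, let $Z$ solve $ZA+A^{\T}Z=-I$. For each $\varepsilon>0$,
the matrix $X+\varepsilon Z$ is the solution for the forcing
$Q+\varepsilon I\succ0$, so it has positive entries. Letting
$\varepsilon\downarrow0$ gives $X_{k\ell}\geq0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:factor}]
For $Q\succ0$ we follow the same induction, starting from $U=\sqrt X$
when $n=1$. If $Y=WW^{\T}$ with $W$ upper triangular and positive on and
above the diagonal, then
\[
  U:=\begin{bmatrix}W&\sqrt d\,b\\0&\sqrt d\end{bmatrix}
\]
has the same properties, and $X=UU^{\T}$ by \eqref{eq:split}.

For $Q\succeq0$, factor $X+\varepsilon Z=U_\varepsilon U_\varepsilon^{\T}$
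in this way. The squares of the entries of $U_\varepsilon$ sum to
$\operatorname{tr}(X+\varepsilon Z)$, which stays bounded as
$\varepsilon\downarrow0$. Hence $U_\varepsilon$ converges along some
sequence $\varepsilon\downarrow0$, and the limit is the required factor.
\end{proof}

The example and remarks below are not needed for the proofs.

\begin{example}
  The polynomial $a(s)=s^3+3s^2+4s+2$ has zeros $-1$ and $-1\pm i$. Its
  companion matrix satisfies \eqref{eq:lyapunov} with
  \[
    Q=\begin{bmatrix}4&5&2\\5&10&4\\2&4&2\end{bmatrix}\succ0,
    \qquad
    X=\begin{bmatrix}3&3&1\\3&5&2\\1&2&1\end{bmatrix}.
  \]
  Here $d=1$, $b=(1,2)^{\T}$, and
  \begin{gather*}
    Y=\begin{bmatrix}2&1\\1&1\end{bmatrix},\qquad
    B=\begin{bmatrix}0&1\\-1&-2\end{bmatrix},\\
    YB+B^{\T}Y=-\begin{bmatrix}2&1\\1&2\end{bmatrix}\prec0.
  \end{gather*}
  One more reduction yields
  \[
    x^{\T}Xx=(x_1+2x_2+x_3)^2+(x_1+x_2)^2+x_1^2.
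  \]
  The three linear forms carry the coefficients of the Hurwitz
  polynomials $1+2s+s^2$, $1+s$ and $1$.
\end{example}

\begin{remark}
  \label{rem:comparison}
  When $Q$ has rank one, equations (17) and (18) of \citet{Wang2026}
  identify the entries of $X$, in reverse order and up to a common
  positive factor, with the coefficients of a polynomial in two
  variables. Their decomposition (8) of that polynomial then corresponds
  to our splitting \eqref{eq:split}. Corollary~\ref{cor:factor} for
  rank-one $Q$, and complete positivity by summation, can therefore also
  be extracted from their argument, although neither is stated there.
  The saving in the present proof comes from Lemma~\ref{lem:reduction}:
  the remainder $Y$ satisfies the same hypotheses as $X$, so no auxiliary
  theorem is needed to carry the induction.
\end{remark}

\begin{remark}
  \label{rem:discrete}
  The proof also locates the obstruction in discrete time. Let $A$ have
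  the form \eqref{eq:companion} with $n\geq2$, and suppose that $X\succ0$
  and $X-A^{\T}XA=Q\succ0$. Define $d,b,Y,B,V$ as in
  Section~\ref{sec:reduction}, and put $w^{\T}:=[\,b^{\T}\ \ 1\,]AV$.
  Then \eqref{eq:split} and \eqref{eq:shift} give
  \[
    Y-B^{\T}YB=V^{\T}QV+d\,ww^{\T}\succ0.
  \]
  Since $Y\succ0$, the zeros of \eqref{eq:b-polynomial} lie in the open
  unit disk. The reduction of order thus survives, but stability no
  longer forces the coefficients $b_k$ to be positive. In the
  counterexample of \citet[Example~5.2]{Wang2026}, the polynomial
  \eqref{eq:b-polynomial} is $s-\tfrac16$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

Eliminating the last variable from a strict quadratic Lyapunov function
of a real controller companion matrix leaves such a function for a
smaller companion matrix. For positive definite forcing, $x^{\T}Xx$ is
consequently a sum of squares of linear forms whose coefficients are
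those of Hurwitz polynomials with positive leading coefficient. This
gives the strict positivity of the entries of $X$ and a nonnegative
triangular factor. Fortuna's conjecture for semidefinite forcing is the
limiting case.

\begin{thebibliography}{9}

\bibitem[Betser et~al.(1995)]{Betser1995}
Betser, A., Cohen, N., Zeheb, E., 1995.
On solving the Lyapunov and Stein equations for a companion matrix.
Systems \& Control Letters 25, 211--218.

\bibitem[Ferrante(2026a)]{Ferrante2026a}
Ferrante, A., 2026a.
On the Lyapunov equation with the state matrix in companion form.
arXiv:2606.16492.

\bibitem[Ferrante(2026b)]{Ferrante2026b}
Ferrante, A., 2026b.
On the positivity of a class of Cauchy-like matrices.
arXiv:2606.11100.

\bibitem[Heinig and Jungnickel(1986)]{Heinig1986}
Heinig, G., Jungnickel, U., 1986.
Lyapunov equations for companion matrices.
Linear Algebra and its Applications 76, 137--147.

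\bibitem[Kailath(1980)]{Kailath1980}
Kailath, T., 1980.
Linear Systems. Prentice-Hall, Englewood Cliffs, NJ.

\bibitem[Lancaster et~al.(1984)]{Lancaster1984}
Lancaster, P., Lerer, L., Tismenetsky, M., 1984.
Factored forms for solutions of $AX-XB=C$ and $X-AXB=C$ in companion
matrices.
Linear Algebra and its Applications 62, 19--49.

\bibitem[Su et~al.(1996)]{Su1996}
Su, W.-C., Drakunov, S.V., \"Ozg\"uner, \"U., 1996.
Constructing discontinuity surfaces for variable structure systems: a
Lyapunov approach.
Automatica 32, 925--928.

\bibitem[Utkin(1977)]{Utkin1977}
Utkin, V.I., 1977.
Variable structure systems with sliding modes.
IEEE Transactions on Automatic Control 22, 212--222.

\bibitem[Wang et~al.(2026)]{Wang2026}
Wang, M., Colaneri, P., Chen, J., 2026.
Elementwise positivity of the solution to Lyapunov equation for Hurwitz
companion matrices.
arXiv:2609.11651.

\end{thebibliography}

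\end{document}
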